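# Retention Limits of Information Scheduling for Quantum Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

An equal-information schedule for trajectory-resolved quantum diffusion erases the same amount of source information in each of $T$ steps. For depolarizing noise, Qian and Qian construct such a schedule by recursive inversion, which makes each individual step as weak as possible. We determine how far this optimality extends to the whole path. The benchmark at step $t$ is the supremum of the cumulative retention over all equal-information trajectories, and worst cases range over finite sources in arbitrary finite dimension. For $T\ge3$ and $1\le t<T$, the worst-case ratio of recursive inversion to this benchmark is exactly $(T-t)/(T-1)$. Planning ahead helps, but it cannot give a constant ratio. For each fixed $L\ge2$, the best ratio that can be guaranteed at any $L$ prescribed steps simultaneously is $\Theta(T^{-(L-1)/(2L-1)})$. For all $T-1$ interior steps it lies between $T^{-1/2}$ and $O(T^{-1/2}\log T)$. These impossibility bounds cover every source-blind Markov trajectory on the equal-information grid, and they come from a binary source with three pure states in dimension $2T$.

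## 1 Introduction

An information schedule fixes how much a forward diffusion should remember about its source at each step. When the forward process is a trajectory of pure quantum states, this does not fix the amount of noise. A noisy state has many pure-state decompositions, and the one chosen now affects how much noise is needed later.

Qian and Qian (2026) formalize this setting for the depolarizing channel. Given the current joint law $\xi$ of a source index $X$ and a pure-state record, their clock $V_\xi(a)$ is the least information about $X$ that can remain after one step with retention $a$. Their scheduler, *recursive inversion*, takes the largest retention that reaches the next information level, applies an optimal decomposition, and repeats. The information decrements are then equal, and every step is least-corrupting given the steps before it.

This leaves open whether the resulting path is least-corrupting, and whether any path is. All equal-information trajectories have the same decrements, so the minimax theorem of that paper does not distinguish among them. They can differ in their cumulative retention $\lambda_t=a_1\cdots a_t$, the weight of the data that survives in the state at step $t$. We compare $\lambda_t$ with

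$$
r_t=\max\{a\in[0,1]:V_\xi(a)\le(1-t/T)J_0\},\tag{1}
$$

where $\xi$ is the initial law and $J_0$ is its information. We show that $r_t$ is the supremum of $\lambda_t$ over equal-information trajectories. Any unavoidable loss against this benchmark therefore comes from a conflict between different steps.

**Contributions.** All results concern depolarizing noise and finite sources, with the dimension allowed to grow.

- **Exact guarantee for recursive inversion.** For $T\ge3$ and $1\le t<T$, the worst case of $\lambda_t/r_t$ is $(T-t)/(T-1)$. On one source, with a large alphabet, every run reaches step $T-1$ with retention close to $1/(T-1)$, while another equal-information trajectory reaches it with retention close to $1$.
- **A better scheduler.** For any source and any $L\ge2$ prescribed interior steps, we construct an equal-information trajectory with $\lambda_t/r_t\ge(1-\varepsilon)T^{-(L-1)/(2L-1)}$ at all of them. Over the whole interior path, this improves the guarantee from $1/(T-1)$ to $T^{-1/2}$.
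- **A matching obstruction for all schedulers.** A binary source with three pure states in dimension $2T$ shows that this guarantee is optimal up to a factor $O(\min\{L,\log T\})$. Thus the exponents $1/3,\,2/5,\,3/7,\dots$ and their limit $1/2$ are exact.

## 2 Related work

Qian, Jin, Wang and Qian (2026) schedule depolarization by Holevo information. That quantity depends only on density operators, so its equal-information grid is unique and no choice of path arises. The trajectory model and the clock $V_\xi$ are due to Qian and Qian (2026), which is the closest work. They compare $V_\xi$ with the Belavkin–Staszewski (BS) envelope, building on its description through unravelings by Ruibal Ortigueira et al. (2025). They prove that BS-optimal representations can be connected across noise levels for binary qubits, and that this fails for nonorthogonal pure pairs when $d\ge3$. That separation is a strict inequality between a static quantity and $V_\xi$. Ours compare whole trajectories with $V_\xi$ itself and determine the size of the loss.

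Every decomposition of a mixed state can be realized at a single time (Hughston, Jozsa and Wootters, 1993), whereas continued monitoring restricts the possible ensembles (Wiseman and Vaccaro, 2001). A step that erases the source is closely related to a local hidden state model for steering (Wiseman, Jones and Doherty, 2007). We borrow the Gram-matrix bound for mutually unbiased bases used in steering inequalities by Marciniak et al. (2015).

Whether one Markov chain can be optimal at several levels is also the question behind successive refinement (Equitz and Cover, 1991) and gradual release in differential privacy (Koufogiannis, Han and Pappas, 2016). Under squared error, successive refinement loses only a bounded rate (Lastras and Berger, 2001). In the present problem the loss is polynomial in the number of levels.

## 3 Trajectory model and retention benchmark

Let $\mathcal D_a(A)=aA+(1-a)\operatorname{Tr}(A)\,\mathbb I/d$. A *representation* $\xi$ is a finitely supported joint law of a source index $X$ and a rank-one projector $K_0$ on $\mathbb C^d$. We assume $J_0=I(X{:}K_0)>0$, which forces $d\ge2$. Logarithms are natural, and $\tau_t=1-t/T$.

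**Definition 1 (Equal-information trajectory).** An *$a$-refinement* is a Markov kernel $W$ between rank-one projectors with $\int Q\,W(\mathrm dQ|P)=\mathcal D_a(P)$. A *trajectory* is a Markov chain $X\to K_0\to\dots\to K_T$ whose $t$-th transition is an $a_t$-refinement, with $a_t\in[0,1]$. Its cumulative retention is $\lambda_t=a_1\cdots a_t$, with $\lambda_0=1$. It is an *equal-information trajectory* if $I(X{:}K_t)=\tau_tJ_0$ for all $t$.

The trajectories we construct have finite support. Our impossibility results do not assume this.

Let $V_\xi(a)$ be the infimum of $I(X{:}K')$ over outputs $K'$ of $a$-refinements of $K_0$. We use the following known result.

**Proposition 2 (Qian and Qian, 2026, Theorem 4).** *The infimum $V_\xi(a)$ is attained by a finitely supported refinement. The function $V_\xi$ is continuous, convex and nondecreasing on $[0,1]$, with $V_\xi(0)=0$ and $V_\xi(1)=J_0$.*

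In particular, $V_\xi(ca)\le cV_\xi(a)$ for $c\in[0,1]$. For $0\le t<T$, the numbers in (1) therefore satisfy

$$
V_\xi(r_t)=\tau_tJ_0,\qquad r_t\ge\tau_t,\qquad r_t\text{ is nonincreasing},\qquad r_t/\tau_t\text{ is nondecreasing}.\tag{2}
$$

Also $r_0=1$, and $r_t<1$ for $t\ge1$.

Write $\xi_t$ for the law of $(X,K_t)$. A *run of recursive inversion* sets $a_t=\max\{a:V_{\xi_{t-1}}(a)\le\tau_tJ_0\}$ and applies any finitely supported minimizer. Every run is an equal-information trajectory.

The first $t$ transitions of a trajectory compose to a $\lambda_t$-refinement. Hence $\lambda_t\le r_t$ on every equal-information trajectory. The next result shows that this bound can be approached at any one step.

**Proposition 3 (Aiming at one level).** *Let $T\ge2$, $0<a<1$ and $\varepsilon>0$. Every representation has a finitely supported equal-information trajectory with*

$$
\lambda_t\ge(1-\varepsilon)\,a\,\min\Big\{1,\frac{\tau_tJ_0}{V_\xi(a)}\Big\}\qquad(1\le t<T),
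$$

*where the minimum is $1$ if $V_\xi(a)=0$. Taking $a=r_t$ shows that $r_t$ is the supremum of $\lambda_t$ over equal-information trajectories.*

The construction applies an optimal $a$-refinement immediately, but displaces its outputs slightly so that they still identify $K_0$. The displacements are then removed gradually, at an arbitrarily small cost in retention (Appendix B).

## 4 Worst case of recursive inversion

Information can always be erased in proportion to retention, by keeping the state with some probability and otherwise resetting it to a random basis vector. After step $h$, this gives $\lambda_t=\lambda_h(T-t)/(T-h)$. Being close to optimal at step $h$ can rule out anything better.

**Theorem 4 (Cost of one near-optimal level).** *Let $T\ge3$, $1\le h\le T-2$, $C\ge1$ and $\varepsilon>0$. There is a representation, with alphabet and dimension depending on these parameters, such that:*

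1. *$r_t\ge1-\varepsilon$ for all $t<T$;*
2. *every equal-information trajectory with $1-\lambda_h\le C(1-r_h)$ satisfies*
$$
\lambda_t\le\frac{T-t}{T-h}+\varepsilon\qquad(h\le t<T).
$$

**Proof idea.** The source contains a long string $Y$ and a rare flag $F$. When $F=0$, the string is written in small displacements that weak noise can erase. When $F=1$, it is also written in the choice of a mutually unbiased basis, and this copy cannot be erased substantially faster than by resetting.

The noise allowed up to step $h$ is too weak to erase $Y$. To reach the required information level, the trajectory must therefore hide $F$, which means that unflagged records must look like flagged ones. From then on, almost the whole ensemble carries the durable copy of $Y$. Appendix C gives the proof.

**Corollary 5 (Exact guarantee for recursive inversion).** *Let $T\ge3$. Every run of recursive inversion on every representation satisfies*

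$$
\frac{\lambda_t}{r_t}\ge\frac{T-t}{T-1}\qquad(1\le t<T).
$$

*For every $\varepsilon>0$, there is a representation on which every run has $\lambda_t/r_t\le(T-t)/(T-1)+\varepsilon$ for all $1\le t<T$.*

*Proof.* A run has $a_1=r_1$. It also has $a_t\ge\tau_t/\tau_{t-1}$, because $V_{\xi_{t-1}}(a)\le a\tau_{t-1}J_0$. Thus

$$
\lambda_t\ge r_1\tau_t/\tau_1\ge\max\{\tau_t,\ r_t\tau_t/\tau_1\}.\tag{3}
$$

For the converse, apply Theorem 4 with $h=C=1$ and a smaller $\varepsilon$. ∎

On this representation, Proposition 3 with $a=r_{T-1}$ gives a single trajectory whose retention stays close to $1$ at every interior step. The loss of recursive inversion is thus avoidable here, although no choice among its minimizers avoids it.

If corruption is measured by the noise weight $1-\lambda_t$, no scheduler has a bounded ratio.

**Corollary 6 (Unbounded noise ratio).** *For all $T\ge3$ and $C\ge1$, there is a representation on which every equal-information trajectory has $1-\lambda_t>C(1-r_t)$ for $t=1$ or $t=2$.*

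*Proof.* Apply Theorem 4 with $h=1$ and $(C+1)\varepsilon<1/(T-1)$. If the inequality fails at $t=1$, then $1-\lambda_2\ge1/(T-1)-\varepsilon>C\varepsilon\ge C(1-r_2)$. ∎

## 5 Optimal retention at several levels

We now allow the scheduler to choose the whole trajectory in advance, knowing both the source and the steps at which it will be judged.

**Definition 7 (Simultaneous retention ratio).** For $2\le L\le T-1$, let

$$
\kappa(T,L)=\inf_{\xi}\ \min_{\substack{A\subseteq\{1,\dots,T-1\}\\|A|=L}}\ \sup\ \min_{t\in A}\frac{\lambda_t}{r_t}.
$$

The infimum is over representations in all finite dimensions, and the supremum is over equal-information trajectories starting from $\xi$.

**Theorem 8 (Optimal retention exponent).** *Let $\gamma_L=(L-1)/(2L-1)$. There is an absolute constant $C_0$ such that, for all $2\le L\le T-1$,*

$$
T^{-\gamma_L}\le\kappa(T,L)\le C_0\min\{L,\log T\}\,T^{-\gamma_L}.
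$$

*The upper bound holds already for a uniform binary source with three pure states in dimension $2T$. In particular,*

$$
T^{-1/2}\le\kappa(T,T-1)=O(T^{-1/2}\log T).
$$

The scheduler for the lower bound either resets throughout, or resets up to some step and then uses Proposition 3 to aim at a later one. A pigeonhole argument selects the two steps (Appendix E).

For the upper bound, let $1\le s\le T$, $d=2T$ and $\vartheta=s/d$. Let $e_0,\dots,e_{d-1}$ be an orthonormal basis. The representation $\xi^{(s)}$ has $X$ uniform on $\{-1,+1\}$. Given $X=-1$, the state is $e_0$. Given $X=+1$, it is equally likely to be either of

$$
\phi_\pm=\sqrt{1-\vartheta}\,e_0\pm\sqrt\vartheta\,e_1 .
$$

Thus $J_0=\log2$.

**Proposition 9 (Three-state obstruction).** *The representation $\xi^{(s)}$ has $r_{T-1}\ge1/(2s)$. For every equal-information trajectory from it, and all steps $0=t_0<t_1<\dots<t_L<T$,*

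$$
\frac14\le\sqrt{\frac{\tau_{t_L}}{\lambda_{t_L}}}+2\sum_{i=1}^L\sqrt{\frac{\tau_{t_{i-1}}}{s\,\lambda_{t_i}}},\tag{4}
$$

*with the convention $1/0=\infty$.*

**Proof idea.** The two source values differ in how far the state tilts towards $e_1$. Depolarization supplies noise in that direction, and at retention of order $1/s$ there is enough to match the two tilts. However, this noise is useful only when it acts on records that are still correlated with $X$. A trajectory that erases information early spends most of its later noise on records that already carry almost none.

Inequality (4) quantifies this effect. If the sum is small, the final retention is $O(\tau_{t_L})$, as it would be under resetting. Appendix D gives the proof.

The same source shows that the poor behavior of recursive inversion does not require a large alphabet.

**Corollary 10 (Recursive inversion on a binary source).** *For all sufficiently large $T$, there is an $s$ such that every run of recursive inversion on $\xi^{(s)}$ has $\lambda_{T-1}\le64/T$, whereas $r_{T-1}=\Omega(1/\log^2T)$.*

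*Proof.* Take $L=\lceil\log_2T\rceil$, $t_i=T-\lceil T/2^i\rceil$ and $s=512L^2$, which is at most $T$ for large $T$. These steps are distinct, $t_L=T-1$, and $\tau_{t_{i-1}}\le2\tau_{t_i}$. By (3), $\lambda_{t_i}\ge\tau_{t_i}$. The second term of (4) is therefore at most $2L\sqrt{2/s}=1/8$, and the first is at least $1/8$. This gives $\lambda_{T-1}\le64/T$, while $r_{T-1}\ge1/(2s)$. ∎

## 6 Discussion and conclusion

Recursive inversion is optimal at each step given its past, and its information decrements are minimax. Our results are consistent with both statements and show how far they can be strengthened. Over the whole interior path, its worst-case retention ratio is exactly $1/(T-1)$. Planning ahead raises this to $T^{-1/2}$, and no scheduler in the same model can guarantee more than a logarithmic factor beyond that. For a fixed number of prescribed steps, the optimal order is determined.

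The logarithmic gap for the full path remains open. Our examples also use growing dimension, so better guarantees may hold for fixed $d$. Finally, the results concern the forward process and make no claim about the sample quality of a learned reverse model.

## Appendix A. Conventions and elementary bounds

We write $[\psi]=|\psi\rangle\langle\psi|$ and use the operator norm for matrices. Kernels compose from left to right. For a kernel $W$ applied to $K_0$, let $I[W]$ be the mutual information between $X$ and its output. We use data processing, convexity of mutual information in the channel, and the inequalities of Fano and Pinsker (Cover and Thomas, 2006).

The *keep-or-reset* kernel $R_c$ keeps its input with probability $c$. Otherwise it outputs a uniformly random element of a fixed orthonormal basis. It is a $c$-refinement, $R_cR_{c'}=R_{cc'}$, and convexity gives

$$
I[WR_c]\le c\,I[W].\tag{5}
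$$

**Lemma 11 (Completion).** *Let $W^\circ$ be a finitely supported kernel on a finite set of projectors, and let $0<\eta<1$.*

1. *If $(1-\eta)\int Q\,W^\circ(\mathrm dQ|P)\preceq\mathcal D_a(P)$ for every $P$ in the set, there is a finitely supported $a$-refinement $W\ge(1-\eta)W^\circ$ on that set.*
2. *If a kernel satisfies $W\ge(1-\eta)W^\circ$ on the support of $K_0$, then $I[W]\le I[W^\circ]+\eta J_0$.*

*Proof.* In part 1, the difference of the two operators is positive semidefinite with trace $\eta$. Add its spectral decomposition to $(1-\eta)W^\circ$. In part 2, write $W=(1-\eta)W^\circ+\eta W'$, and use convexity and $I[W']\le J_0$. ∎

**Lemma 12 (Two standard information bounds).**

1. *Let $Y$ be uniform on $M$ values, and let $\mathcal L(K)$ be a list of at most $\ell<M$ values. Then*
$$
I(Y{:}K)\ge\Pr[Y\in\mathcal L(K)]\log(M/\ell)-\log2.
$$
2. *Let $X$ be uniform on $\{-1,+1\}$, and let $g$ be bounded. Then*
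$$
|\mathbb E[Xg(K)]|\le\sqrt{2I(X{:}K)\,\mathbb E\,g(K)^2}.
$$

*Proof.* For part 1, set $f=\log(M/\ell)\,\mathbf 1[Y\in\mathcal L(K)]$. Under the product of the marginals, $e^f$ has mean at most $2$. The variational inequality for relative entropy then gives $I(Y{:}K)\ge\mathbb Ef-\log2$.

For part 2, Pinsker's inequality for each posterior gives $I(X{:}K)\ge\frac12\mathbb E\big[\mathbb E[X|K]^2\big]$. Now apply Cauchy–Schwarz. ∎

## Appendix B. Aiming at one level

We prove Proposition 3. Let $P_k$ be the values of $K_0$. Let $W$ be a finitely supported minimizer for $V_\xi(a)$, with outputs $Q_\ell$.

### B.1 Displacing and merging the outputs

Fix $b\in(0,1)$ and put $\delta=(1-b)(1-a)/d$. Since $d\ge2$, we can choose pairwise distinct rank-one projectors $Q_{k\ell}$ with $\|Q_{k\ell}-Q_\ell\|\le\delta$. Then

$$
b\sum_\ell W(Q_\ell|P_k)Q_{k\ell}\preceq b\,\mathcal D_a(P_k)+\delta\mathbb I\preceq\mathcal D_a(P_k),
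$$

$$
bQ_\ell\preceq bQ_{k\ell}+\delta\mathbb I\preceq\mathcal D_b(Q_{k\ell}).
$$

By Lemma 11, there is an $a$-refinement $U$ with $U(Q_{k\ell}|P_k)\ge bW(Q_\ell|P_k)$. There is also a $b$-refinement $S$ with $S(Q_\ell|Q_{k\ell})\ge b$. Let $S$ act as $R_b$ on all other projectors. Since $US\ge b^2W$,

$$
I[US]\le V_\xi(a)+(1-b^2)J_0.\tag{6}
$$

The output $K'$ of $U$ identifies $K_0$ with error probability at most $1-b$. By Fano's inequality, $I[U]\ge J_0-H(K_0|K')\to J_0$ as $b\to1$. Take $b$ close enough to $1$ that $I[U]>\tau_1J_0$.

### B.2 Meeting the information levels

The kernel $S_\theta=(1-\theta)\,\mathrm{id}+\theta S$ is a refinement with retention at least $b$. Set $G_0=U$ and

$$
G_t=G_{t-1}S_{\theta_t}R_{c_t},
$$

where $(\theta_t,c_t)$ lies on the broken line from $(0,1)$ through $(1,1)$ to $(1,0)$. All supports are finite, so along this line the information varies continuously from $I[G_{t-1}]$ to $0$. Inductively, we can therefore arrange $I[G_t]=\tau_tJ_0$.

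Use $G_1$ as the first transition, and $S_{\theta_t}R_{c_t}$ as the $t$-th for $t\ge2$. This is an equal-information trajectory with $\lambda_t\ge ab^Tc_1\cdots c_t$.

Suppose some $c_j$ is less than $1$, and let $j$ be the first such index. Then $\theta_j=1$. The kernels $S_\theta$ commute, so $G_{j-1}S$ is a post-processing of $US$. By (5), $\tau_jJ_0\le c_jI[US]$. For $t>j$, (5) and data processing give $\tau_t\le c_t\tau_{t-1}$. In all cases,

$$
c_1\cdots c_t\ge\min\{1,\ \tau_tJ_0/I[US]\}\qquad(1\le t<T).
$$

Combine this with (6) and take $b$ sufficiently close to $1$. ∎

## Appendix C. Cost of one near-optimal level

We prove Theorem 4. Fix $T$, $h$ and $C$, and let the integer $m$ tend to infinity. Implied constants may depend on $T$ and $C$, but not on the trajectory.

### C.1 The representation

Put $M=2^m$, choose a prime $n\ge M^2$, and let $d=1+m+n\le2n$. Take orthonormal vectors $e_0,\dots,e_m$ in $\mathbb C^d$. Their orthogonal complement has prime dimension $n$, so it contains $n+1$ mutually unbiased bases (Ivanović, 1981). Select $M$ of them, $\{\chi_{y,i}\}_{i=1}^n$, indexed by $y\in\{-1,+1\}^m$. Thus $|\langle\chi_{y,i}|\chi_{y',i'}\rangle|=n^{-1/2}$ for $y\ne y'$.

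Set $\sigma=1/(m\sqrt d)$, $v=m^{-6}$ and $\delta=d^{-2}$. Define

$$
\alpha_y=\frac{e_0+\sigma\sum_{j=1}^my_je_j}{\sqrt{1+m\sigma^2}},\qquad
\phi_{y,i,\pm}=\sqrt{1-v}\,\alpha_y\pm\sqrt v\,\chi_{y,i}.
$$

The source is $X=(Y,F,Z)$, with independent components. The string $Y$ is uniform, and $F\in\{0,1\}$ has $\Pr[F=1]=p=1/(2T)$. The finite variable $Z$ is padding, with its entropy chosen so that

$$
\tau_hH(X)=\log M+1/m.\tag{7}
$$

The required entropy is positive for large $m$, and every positive number is the entropy of some finite distribution.

Let $\Phi=\alpha_Y$ if $F=0$. If $F=1$, let $\Phi=\phi_{Y,i,\pm}$, with $(i,\pm)$ uniform and independent of $X$. Let $K_0$ be a rank-one projector within distance $\delta$ of $[\Phi]$, chosen as an injective function of $(X,\Phi)$. Then $J_0=H(X)=\Theta(m)$, and

$$
\mathcal D_a(K_0)\succeq a[\Phi]+\Big(\frac{1-a}d-\delta\Big)\mathbb I.\tag{8}
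$$

### C.2 Two inexpensive refinements

*Hiding $F$ and $Z$.* Take $a=1-3v$. For large $m$, (8) gives $\mathcal D_a(K_0)\succeq a[\Phi]+(v/n)\mathbb I$.

Let $W^\circ$ output $[\Phi]$ when $F=1$, and $[\phi_{Y,i,\pm}]$ with uniform $(i,\pm)$ when $F=0$. This is a kernel from $K_0$, because $K_0$ determines $X$ and $\Phi$. In both cases its barycenter is at most $[\Phi]+(v/n)\mathbb I$. Its output law given $X$ depends only on $Y$, so $I[W^\circ]\le\log M$.

By Lemma 11 and (7), for large $m$,

$$
V_\xi(1-3v)\le\log M+3vJ_0\le\tau_hJ_0,\qquad\text{so}\qquad 1-r_h\le3m^{-6}.\tag{9}
$$

*Merging the unflagged states.* Put $\zeta=m^{-1/2}$ and $a=1-2\zeta$. Write $e_0=c\,\alpha_y+g$ with $g\perp\alpha_y$. Then $0<c\le1$ and $\|g\|^2\le m\sigma^2=\zeta^2/d$. By Cauchy–Schwarz,

$$
[e_0]\preceq\frac{[\alpha_y]}{1-\zeta}+\frac{[g]}\zeta\preceq\frac{[\alpha_y]}{1-\zeta}+\frac\zeta d\,\mathbb I .
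$$

With (8), this gives $(1-3\zeta)[e_0]\preceq\mathcal D_a(K_0)$ when $F=0$.

Apply Lemma 11 to the kernel that outputs $[e_0]$ when $F=0$ and keeps $K_0$ when $F=1$. Its information is at most $H(F)+pJ_0$. Hence, for large $m$,

$$
V_\xi(1-2\zeta)\le\log2+(p+3\zeta)J_0\le J_0/T .
$$

Thus $r_{T-1}\ge1-2m^{-1/2}$, which proves part 1.

### C.3 A near-optimal trajectory hides the flag

Consider a trajectory as in part 2, and write $K_t=[\psi_t]$. By (9), $1-\lambda_h\le m^{-5}$ for large $m$. Since $\mathbb E[K_t|K_0]=\mathcal D_{\lambda_t}(K_0)$, every vector $f\perp\Phi$ determined by $K_0$ satisfies

$$
\mathbb E\big[|\langle f|\psi_t\rangle|^2\,\big|\,K_0\big]\le\|f\|^2\Big(\delta+\frac{1-\lambda_t}d\Big).\tag{10}
$$

The vectors $f_j=e_j-\sigma Y_je_0$, for $1\le j\le m$, are orthogonal to $\Phi$ and have $\|f_j\|^2\le2$. Therefore

$$
\mathbb E|\langle f_j|\psi_h\rangle|^2\le4m^{-5}/d=4\sigma^2m^{-3}.
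$$

We also have

$$
\mathbb E|\langle e_0|\psi_h\rangle|^2\ge\lambda_h\Big(\frac{1-v}{1+m\sigma^2}-\delta\Big)=1-O(m^{-5}).
$$

By Markov's inequality and a union bound, with probability $1-O(m^{-2})$ we have $|\langle e_0|\psi_h\rangle|^2>1/2$ and $|\langle f_j|\psi_h\rangle|^2<\sigma^2/2$ for all $j$. On this event,

$$
\left|\frac{\langle e_j|\psi_h\rangle}{\langle e_0|\psi_h\rangle}-\sigma Y_j\right|<\sigma,
$$

so $Y_j$ is the sign of the real part of the ratio. Fano's inequality gives $H(Y|K_h)=O(1/m)$.

By (7) and the independence of $F$ and $Y$,

$$
I(F{:}Y,K_h)=I(F{:}K_h|Y)\le I(X{:}K_h)-I(Y{:}K_h)=\frac1m+H(Y|K_h)=O(1/m).
$$

For $t\ge h$, the chain $F\to(Y,K_h)\to(Y,K_t)$ is Markov. Hence

$$
p\,D_{\mathrm{KL}}\big(P_{YK_t|F=1}\,\big\|\,P_{YK_t}\big)\le I(F{:}Y,K_t)=O(1/m).
$$

Pinsker's inequality now gives

$$
\big\|P_{YK_t|F=1}-P_{YK_t}\big\|_{\mathrm{TV}}=o(1)\qquad(t\ge h).\tag{11}
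$$

### C.4 Flagged states retain the string

Define

$$
\mathcal L([\psi])=\Big\{y:\ \max_i|\langle\chi_{y,i}|\psi\rangle|^2\ge\frac v{4m}\Big\}.
$$

Any choice of one vector from each basis has a Gram matrix of norm at most $1+M/\sqrt n\le2$. Thus $\sum_y\max_i|\langle\chi_{y,i}|\psi\rangle|^2\le2$, and every list has at most $8m^7$ elements.

Condition on a value of $K_0$ with $\Phi=\phi_{y,i,\pm}$. The unit vector $\Phi^\perp=\pm\sqrt{1-v}\,\chi_{y,i}-\sqrt v\,\alpha_y$ is orthogonal to $\Phi$, and

$$
\pm\chi_{y,i}=\sqrt v\,\Phi+\sqrt{1-v}\,\Phi^\perp .
$$

The variable $|\langle\Phi|\psi_t\rangle|^2$ lies in $[0,1]$ and has mean at least $\lambda_t-\delta$. It is therefore at least $1/m$ with probability at least $\lambda_t-\delta-1/m$. By (10), $|\langle\Phi^\perp|\psi_t\rangle|^2\le v/(4m)$ except with probability at most $8m^7/d=o(1)$. When both events hold,

$$
|\langle\chi_{y,i}|\psi_t\rangle|\ge\sqrt{v/m}-\sqrt{v/(4m)}=\sqrt{v/(4m)}.
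$$

It follows that $\Pr[Y\in\mathcal L(K_t)\,|\,F=1]\ge\lambda_t-o(1)$.

For $t\ge h$, (11) gives the same bound without the conditioning. By Lemma 12(1) and (7),

$$
(\lambda_t-o(1))\log\frac M{8m^7}-\log2\le I(Y{:}K_t)\le\tau_tJ_0=\frac{\tau_t}{\tau_h}\Big(\log M+\frac1m\Big).
$$

Dividing by $\log M=m\log2$ gives $\lambda_t\le\tau_t/\tau_h+o(1)$, which proves part 2. ∎

## Appendix D. Three-state obstruction

We prove Proposition 9.

### D.1 Erasing the source in one step

Let $a=1/(s+1)$, so that $(1-a)/d=a\vartheta$. Then

$$
\mathcal D_a([e_0])=\frac a2[\phi_+]+\frac a2[\phi_-]+2a\vartheta[e_0]+a\vartheta\sum_{j\ge2}[e_j].
$$

Use this decomposition on $[e_0]$. On $[\phi_\pm]$, use keep-or-reset in the basis $\{e_j\}$. The two conditional output laws have a common part of mass $1-a\vartheta$. By convexity,

$$
V_{\xi^{(s)}}(a)\le a\vartheta\log2\le J_0/d\le J_0/T .
$$

Hence $r_{T-1}\ge1/(s+1)\ge1/(2s)$.

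### D.2 A function that changes slowly under every refinement

Let $\Pi$ project onto $\operatorname{span}\{e_0,e_1\}$. For $Q=[\psi]$, put $w(Q)=\|\Pi\psi\|^2$ and $u=\Pi\psi/\|\Pi\psi\|$, with $u=e_0$ if $w(Q)=0$. Define

$$
\varphi(Q)=\min\big\{1,\ |\langle e_1|u\rangle|/\sqrt\vartheta\big\},\qquad f(Q)=w(Q)\varphi(Q).
$$

Fix $Q$ and any $a\in[0,1]$. Let $Q'=[\psi']$ be a random projector with mean $\mathcal D_a(Q)$, and use primes for its associated quantities. Put $\bar w=\mathbb Ew'=aw+2(1-a)/d$. We claim that

$$
|\mathbb Ef(Q')-af(Q)|\le2\sqrt{\bar w/s}.\tag{12}
$$

Let $u^\perp$ be a unit vector in the range of $\Pi$ orthogonal to $u$. It is also orthogonal to $\psi$, so $\mathbb E|\langle u^\perp|\psi'\rangle|^2=(1-a)/d$.

The trace distance from $[u]$ to $[e_0]$ is $|\langle e_1|u\rangle|$, and that from $[u]$ to $[u']$ is $|\langle u^\perp|u'\rangle|$. The triangle inequality gives $|\varphi'-\varphi|\le|\langle u^\perp|u'\rangle|/\sqrt\vartheta$. By Cauchy–Schwarz,

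$$
\mathbb E\big[w'|\varphi'-\varphi|\big]\le\frac{\mathbb E\big[\sqrt{w'}\,|\langle u^\perp|\psi'\rangle|\big]}{\sqrt\vartheta}\le\sqrt{\frac{\bar w}{d\vartheta}}=\sqrt{\frac{\bar w}s}.
$$

Now

$$
\mathbb Ef(Q')-af(Q)=\mathbb E[w'(\varphi'-\varphi)]+\frac{2(1-a)}d\,\varphi .
$$

The last term is nonnegative, at most $\bar w$, and at most $2/d\le1/s$. It is therefore at most $\sqrt{\bar w/s}$. This proves (12).

### D.3 Summing over the prescribed steps

If $\lambda_{t_L}<1/T$, the first term of (4) exceeds $1$. Assume instead that $\lambda_{t_L}\ge1/T=2/d$. Since $w(K_0)=1$,

$$
\mathbb E\,w(K_{t_i})\le\lambda_{t_i}+2/d\le2\lambda_{t_i}\qquad(0\le i\le L).\tag{13}
$$

Let $\mu_i=\mathbb E[Xf(K_{t_i})]$. Since $f([e_0])=0$ and $f([\phi_\pm])=1$, we have $\mu_0=1/2$.

The transitions from $t_{i-1}$ to $t_i$ compose to an $a$-refinement with $a=\lambda_{t_i}/\lambda_{t_{i-1}}$. Put

$$
g_i(Q)=\mathbb E[f(K_{t_i})\,|\,K_{t_{i-1}}=Q]-af(Q).
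$$

By the Markov property, $\mu_i=a\mu_{i-1}+\mathbb E[Xg_i(K_{t_{i-1}})]$. By (12) and (13), $\mathbb E\,g_i(K_{t_{i-1}})^2\le8\lambda_{t_i}/s$. Since $I(X{:}K_t)=\tau_t\log2\le\tau_t$, Lemma 12(2) gives

$$
\left|\frac{\mu_i}{\lambda_{t_i}}-\frac{\mu_{i-1}}{\lambda_{t_{i-1}}}\right|\le4\sqrt{\frac{\tau_{t_{i-1}}}{s\,\lambda_{t_i}}}.
$$

Finally, $f^2\le w$. Lemma 12(2) and (13) therefore give $\mu_L/\lambda_{t_L}\le2\sqrt{\tau_{t_L}/\lambda_{t_L}}$. Summing from $\mu_0=1/2$ and dividing by $2$ yields (4). ∎

## Appendix E. Optimal retention exponent

We prove Theorem 8. Write $\gamma=\gamma_L$. Then $1/3\le\gamma<1/2$ and

$$
1-2\gamma=\frac1{2L-1}=\frac\gamma{L-1}.
$$

### E.1 The scheduler

Fix $\xi$ and $A=\{t_1<\dots<t_L\}$, and put $t_0=0$. Write

$$
\tau_{t_i}=T^{-x_i},\qquad r_{t_i}=T^{-y_i},\qquad z_i=x_i-y_i .
$$

By (2), the sequences $y_i$ and $z_i$ are nondecreasing and start at $0$. Also $y_L+z_L\le1$.

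Choose a reset basis containing no value of $K_0$. Then $I[R_c]=cJ_0$, so keep-or-reset with $\lambda_t=\tau_t$ is an equal-information trajectory. Its ratio on $A$ is at least $T^{-z_L}$.

For $0\le i<j\le L$, define *plan $(i,j)$* as follows. Use keep-or-reset through step $t_i$, and call the resulting representation $\xi'$. An optimal refinement on the original states, together with keep-or-reset on the reset states, shows that

$$
V_{\xi'}(r_{t_j})\le\tau_{t_i}V_\xi(r_{t_j})=\tau_{t_i}\tau_{t_j}J_0 .
$$

Now apply Proposition 3 to $\xi'$, with horizon $T-t_i\ge2$ and $a=r_{t_j}$. Its information levels are the remaining levels of the original grid. The combined trajectory has $\lambda_{t_l}=\tau_{t_l}$ for $l\le i$, and

$$
\lambda_{t_l}\ge(1-\varepsilon)\,r_{t_j}\min\{\tau_{t_i},\ \tau_{t_l}/\tau_{t_j}\}\qquad(l>i).
$$

Its ratio on $A$ is therefore at least $(1-\varepsilon)T^{-E_{ij}}$, where

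$$
E_{ij}=\max\big\{z_i,\ \ z_i+y_j-(y_{i+1}-y_i),\ \ z_L-z_j\big\}.\tag{14}
$$

It remains to choose a plan. There are three cases.

*Case $z_L\le\gamma$.* Use keep-or-reset throughout.

*Case $z_L>2\gamma$.* Here $E_{0L}\le y_L<1-2\gamma\le\gamma$.

*Case $\gamma<z_L\le2\gamma$.* Let $j$ be the least index with $z_j\ge z_L-\gamma$. Then $j\ge1$. Every $i<j$ satisfies

$$
z_i<z_L-\gamma\le\gamma,\qquad z_i+y_j<z_L-\gamma+y_L\le1-\gamma.
$$

The first and third entries of (14) are thus at most $\gamma$. If $y_j-y_1\le\gamma$, take $i=0$, for which the middle entry is $y_j-y_1$. Otherwise some $1\le i<j$ has $y_{i+1}-y_i>\gamma/(L-1)=1-2\gamma$. For this $i$, the middle entry is less than $(1-\gamma)-(1-2\gamma)=\gamma$.

Letting $\varepsilon\to0$ proves $\kappa(T,L)\ge T^{-\gamma}$.

### E.2 The converse

First suppose $2\le L\le\log T$, so that $T\ge8$. We show that

$$
\kappa(T,L)\le800\,L\,T^{-\gamma}.\tag{15}
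$$

Every ratio is at most $1$, so we may assume $L\le T^\gamma$. Use $\xi^{(s)}$ with $s=LT^{1-\gamma}\le T$. Put $q=T^{1-2\gamma}$, and prescribe the steps

$$
t_i=T-\lceil Tq^{-i}\rceil\quad(1\le i<L),\qquad t_L=T-1.
$$

We have $q\ge\sqrt e$, and $Tq^{-i}\ge T^{1-\gamma}\ge\sqrt8$ for $i<L$. Consecutive values of $Tq^{-i}$ therefore differ by more than $1$, and $0=t_0<t_1<\dots<t_L$. Moreover, $q^{-i}\le\tau_{t_i}\le2q^{-i}$ for $0\le i<L$.

Suppose an equal-information trajectory has ratio at least $k>0$ at all these steps. By (2) and Proposition 9, $\lambda_{t_i}\ge k\tau_{t_i}$ for $1\le i<L$, and $\lambda_{t_L}\ge k/(2s)$. Substituting into (4) gives

$$
\frac{\sqrt k}4\le\sqrt{\frac{2s}T}+2(L-1)\sqrt{\frac{2q}s}+2\sqrt{2\tau_{t_{L-1}}}.
$$

Here $s/T=LT^{-\gamma}$, $q/s=T^{-\gamma}/L$ and $\tau_{t_{L-1}}\le2T^{-\gamma}\le LT^{-\gamma}$. The right side is thus at most $5\sqrt{2LT^{-\gamma}}$, which proves (15).

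Now suppose $L>\log T$ and $T\ge8$. Put $L'=\lfloor\log T\rfloor\ge2$. Prescribing more steps cannot increase the ratio, so (15) gives

$$
\kappa(T,L)\le800\,L'\,T^{-1/2}\,T^{1/(4L'-2)}\le800e\,(\log T)\,T^{-1/2}\le800e\,(\log T)\,T^{-\gamma}.
$$

The middle inequality uses $\log T<L'+1\le4L'-2$. The cases $T<8$ are covered by enlarging $C_0$. Taking $L=T-1$ gives the last assertion of the theorem. ∎
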